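# Optimal complexity bounds for value iteration in stochastic mean payoff games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration decides who wins a stochastic mean payoff game with perfect information by solving the game in a long but finite horizon. Allamigeon, Gaubert, Katz, and Skomra bounded this horizon by the product of a condition number and the seminorm of a bias vector. For games with $n$ states, $k$ random positions, integer payments bounded by $W$, and probabilities with denominator $M$, the best known estimate of this product is $O(n^2WM^{2k})$. We show that the two factors cannot be large together. It follows that every horizon above $\frac12n^2WM^k$ suffices, without any ergodicity or nondegeneracy assumption. When $k=o(n)$, this is the exact worst case up to a factor $1+o(1)$. We also show that, if the value is independent of the initial state, $4n^3WM^k$ steps of anchored value iteration yield optimal strategies, and that this order is attained. The previous bound based on value iteration was $O(n^3WM^{3k})$.

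**Keywords.** Stochastic games, value iteration, condition numbers, nonexpansive maps.

## 1. Introduction

### 1.1. Motivation

Value iteration is the simplest method for solving a stochastic mean payoff game. It applies the Shapley operator $F$ repeatedly to the zero vector, and stops when all coordinates have the same sign. It has been used to solve large nonarchimedean semidefinite feasibility problems [AGS18]. The number $N_{\mathrm{vi}}$ of iterations also has a meaning for the game itself: it tells how long one must play before the finite game reveals the long-run winner.

Allamigeon, Gaubert, Katz, and Skomra [AGKS18] considered games with a bias vector and a nonzero value $\rho(F)$. They obtained the bound
$$N_{\mathrm{vi}}\le R(F)\operatorname{cond}(F),$$
where $\operatorname{cond}(F)=|\rho(F)|^{-1}$ and $R(F)$ is the least Hilbert seminorm of a bias. Set $s=\min\{k,n-1\}$. They bounded each factor by a polynomial times $M^s$, which gives a bound in $M^{2s}$. Allowing the value to be zero raised this to $M^{3s}$. Their later work [AGKS25] improved the polynomial factors and treated optimal strategies, with the same exponents. Each of the two factors can be as large as $M^s$, so separate estimates cannot lower the exponent $2s$.

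### 1.2. Main results

We determine the worst case complexity of value iteration. Our bounds involve an integer $D\le M^s$, the *index* of the transition matrix, defined in Section 2.2. We first prove that
$$R(F)\operatorname{cond}(F)\le \tfrac12n^2WD$$
(Theorem 8). The main result, Theorem 11, applies to every game. It says that any horizon above $\frac12n^2WD$ reveals whether all states have a positive value, and whether all states have a negative value.

This bound is within a factor 2 of the worst case for all $n\ge2$, $W$, and $D$. Moreover, the largest possible value of $N_{\mathrm{vi}}$ on games with a nonzero constant value is
$$\left(\tfrac12+o(1)\right)n^2WM^k\qquad\text{as } n\to\infty \text{ with } k=o(n),$$
uniformly in $W$ and $M$ (Theorem 18).

We next compare $R(F)$ with the accuracy needed to read optimal strategies from an approximate bias (Theorem 10). This reduces the factor $M^{3s}$ to $M^s$ for computing optimal strategies (Theorem 13) and the states of maximal value (Theorem 16). The table gives the numbers of evaluations of a Shapley operator.

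| Task | [AGKS18] | [AGKS25] | This paper |
|---|---|---|---|
| Winner, nonzero constant value | $10n^3WM^{2s}$ | $O(n^2WM^{2s})$ | $\frac12n^2WM^s$ |
| Winner, zero value allowed | $21n^4WM^{3s}$ | $O(n^3WM^{3s})$ | $\frac12n^2WM^s+1$ |
| Optimal strategies, constant value | | $O(n^3WM^{3s})$ | $4n^3WM^s$ |
| States of maximal value | | $O(n^4WM^{3s})$ | $5n^4WM^s$ |

In the last two rows we use anchored value iteration, which multiplies each iterate by a scalar. In the last row we also solve at most $n$ linear programs.

### 1.3. Related works

Zwick and Paterson [ZP96] analyzed value iteration for deterministic games. They obtained horizons of order $n^2W$ for the winner and $n^3W$ for the value. Our bounds show that randomness multiplies these by $D$. Boros, Elbassioni, Gurvich, and Makino [BEGM19] gave a pseudopolynomial algorithm for stochastic games with fixed $k$. For simple stochastic games with $k$ fair coins, Ibsen-Jensen and Miltersen [IJM12] showed that a modified value iteration needs $O(k2^k)$ steps. We reach the same exponent for mean payoff games. Other estimates concern irreducible games [AGNT23] or deterministic games with perturbed payments [LS26].

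A recent preprint of OpenAI [Ope26] gives a polynomial time algorithm for fixed points of sup-norm contractions, and for the games considered here. See the exposition [Fea26], and also [LXF26]. A polynomial bound on the number of queries was obtained earlier in [CLY24]. These algorithms differ from value iteration, and we do not improve their polynomial bounds. Our subject, as in [AGKS18], is value iteration and the horizon it requires.

Several ingredients come from earlier work. The use of subeigenvectors to bound the number of iterations, and the deletion scheme of Theorem 16, are from [AGKS25]. The bound $nM^s$ on the denominator of the value is from [AGKS18]. Lemma 2 replaces the matrix-tree arguments used for such bounds in [Sko21, ABS21]. Anchoring is due to Halpern [Hal67]. Its rate is due to Sabach and Shtern [SS17], and it was applied to average reward decision processes in [LR25]. The edge estimate in Lemma 9 is a proximity argument in the spirit of [CGST86]. Our examples combine the usual chain of coins, as in [IJM12], with long cycles, as in [ZP96].

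### 1.4. Organization of the paper

Section 2 defines the games and their index. Section 3 collects known facts on nonexpansive maps. Section 4 proves the two estimates on bias vectors, and Section 5 derives the complexity bounds. Section 6 gives the lower bounds.

## 2. Stochastic mean payoff games and their index

### 2.1. Games and Shapley operators

We use the model of [AGKS18]. A game is given by matrices $A,B$ with entries in $\mathbb Z\cup\{-\infty\}$ and a rational row-stochastic matrix $P$ with $n$ columns. At a state $j\in[n]=\{1,\dots,n\}$, Min picks a position $i$ with $A_{ij}$ finite. Max then picks a position $h$ with $B_{ih}$ finite, and the next state is drawn from the row $P_h$.

We call $e=(j,i,h)$ a *turn*. In this turn, Min pays $r_e=B_{ih}-A_{ij}$ to Max. We assume that each player always has a move, and we discard the positions $i$ that occur in no turn. Let $W\ge1$ be an integer with $|r_e|\le W$ for all $e$.

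Write $\mathbf 1_j$ for the $j$th unit row vector, and set
$$d_e=P_h-\mathbf 1_j,\qquad g_e(u)=r_e+d_eu\qquad(u\in\mathbb R^n).$$
Adding a constant to all coordinates of $u$ leaves $g_e(u)$ unchanged. The *Shapley operator* is
$$F_j(u)=u_j+\min_i\max_h g_{(j,i,h)}(u).\tag{1}$$
The vector $F^N(0)$ is the value of the game in horizon $N$. The limit $\chi=\lim_N F^N(0)/N$ is the value of the mean payoff game; see [AGKS18, Section 2.3].

Positional strategies are maps $\sigma\colon j\mapsto i$ for Min and $\tau\colon i\mapsto h$ for Max. Let $E^\sigma$ be the set of turns with $i=\sigma(j)$, and let $E_\tau$ be the set of turns with $h=\tau(i)$. For a pair $\pi=(\sigma,\tau)$, let $\pi(j)$ be the turn played from $j$. The pair is *greedy at $u$* if, for every turn $(j,i,h)$,
$$g_{(j,i,\tau(i))}(u)\ge g_{(j,i,h)}(u)\quad\text{and}\quad g_{(j,i,\tau(i))}(u)\ge g_{\pi(j)}(u).\tag{2}$$
Greedy pairs exist at every $u$, and satisfy $F_j(u)-u_j=g_{\pi(j)}(u)$. For $y\in\mathbb R^n$, formula (1) gives
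$$\begin{aligned}
F(u)\ge u+y&\iff \exists\tau\ \ \forall e=(j,i,h)\in E_\tau\colon\ g_e(u)\ge y_j,\\
F(u)\le u+y&\iff \exists\sigma\ \ \forall e=(j,i,h)\in E^\sigma\colon\ g_e(u)\le y_j.
\end{aligned}\tag{3}$$
In the forward implications, any greedy pair provides $\tau$ and $\sigma$.

### 2.2. The index of the transition matrix

A row of $P$ is *random* if it has at least two nonzero entries. Let $k$ be the number of random rows, and let $M$ be a common denominator of the entries of $P$.

Let $\Lambda$ be the lattice generated by $\mathbb Z^n$ and the rows of $P$. The *index* of the game is
$$D=|\Lambda/\mathbb Z^n|.$$

**Lemma 1.** *If the random rows of $P$ have rank $\varrho$, then $D\le M^{\min\{\varrho,n-1\}}\le M^{\min\{k,n-1\}}$.*

*Proof.* The random rows generate a free abelian group of rank $\varrho$. Hence $\Lambda/\mathbb Z^n$ is generated by $\varrho$ elements, each of order dividing $M$. It is also contained in the group of vectors of $(\frac1M\mathbb Z/\mathbb Z)^n$ with zero sum, which has order $M^{n-1}$. ∎

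Call a row vector *admissible* if it belongs to $\Lambda$ and is a difference of two probability vectors. Each $d_e$ is admissible. So is $d_e-d_{e'}$ when $e$ and $e'$ start from the same state.

**Lemma 2.** *Let $J\subseteq[n]$, and let $Y$ be a matrix whose rows are restrictions to $J$ of admissible vectors.*

1. *Every minor of $Y$ has absolute value at most $1$.*
2. *If $Z$ is an integer matrix, possibly with no columns, and $(Y\,|\,Z)$ is square, then $D\det(Y\,|\,Z)$ is an integer.*

*Proof.* A difference of probability vectors is a convex combination of vectors $\mathbf 1_l-\mathbf 1_{l'}$. By multilinearity, a minor of $Y$ is a convex combination of minors of incidence matrices of directed graphs. Such matrices are totally unimodular, which proves the first claim.

Let $\Lambda_J$ be the projection of $\Lambda$ on the coordinates in $J$. The group $\Lambda_J/\mathbb Z^J$ is a quotient of $\Lambda/\mathbb Z^n$, so its order $D'$ divides $D$. If $Z$ has $c$ columns, the rows of $(Y\,|\,Z)$ lie in the lattice $\Lambda_J\times\mathbb Z^c$, of covolume $1/D'$. Their determinant is therefore an integer multiple of $1/D'$. ∎

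We write $Y_{-j}$ for $Y$ with column $j$ deleted. We also use two facts on a nonempty polyhedron that contains no line [Sch86]. A linear function bounded below on it attains its minimum at a vertex. From any vertex, a minimizing vertex can be reached along edges on which the function strictly decreases.

## 3. Preliminary results on nonexpansive maps

Set $\mathbf t(u)=\max_j u_j$ and $\mathbf b(u)=\min_j u_j$. Hilbert's seminorm is $\|u\|_{\mathrm H}=\mathbf t(u)-\mathbf b(u)$. The operator $F$ preserves the order and commutes with the addition of constants. Hence it is nonexpansive for both $\|\cdot\|_\infty$ and $\|\cdot\|_{\mathrm H}$.

**Theorem 3** (Kohlberg [Koh80]). *If $F\colon\mathbb R^n\to\mathbb R^n$ is piecewise affine and nonexpansive in some norm, then $\chi=\lim_N F^N(0)/N$ exists, and there is $z\in\mathbb R^n$ such that*
$$F(z+t\chi)=z+(t+1)\chi\qquad\text{for all }t\ge0.$$

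The Collatz–Wielandt numbers of the game are $\underline{\mathrm{cw}}=\mathbf b(\chi)$ and $\overline{\mathrm{cw}}=\mathbf t(\chi)$. Both lie in $[-W,W]$.

A *bias* is a vector $v$ such that $F(v)=\rho+v$ for a scalar $\rho=\rho(F)$. By Theorem 3, a bias exists exactly when $\chi$ is constant, and then every $\chi_j$ equals $\rho$. A pair that is greedy at a bias is optimal: sum the inequalities (3) along a play and take expectations.

**Lemma 4.** *For $N\ge1$, we have $\mathbf b(F^N(0))\le N\underline{\mathrm{cw}}$ and $\mathbf t(F^N(0))\ge N\overline{\mathrm{cw}}$. Moreover:*

1. *if $F(u)\ge\lambda+u$, then $\mathbf b(F^N(0))\ge N\lambda-\|u\|_{\mathrm H}$, and so $\lambda\le\underline{\mathrm{cw}}$;*
2. *if $F(u)\le\lambda+u$, then $\mathbf t(F^N(0))\le N\lambda+\|u\|_{\mathrm H}$, and so $\lambda\ge\overline{\mathrm{cw}}$.*

*Proof.* If $F^N(0)\ge c$ for a scalar $c$, then $F^{mN}(0)\ge mc$ for all $m$, so $\chi\ge c/N$. In the first item, $F^N(0)\ge F^N(u)-\mathbf t(u)\ge N\lambda+u-\mathbf t(u)$. The other claims are symmetric. ∎

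The *residual* of $u$ is $\operatorname{res}(u)=\|F(u)-u\|_{\mathrm H}$. It vanishes exactly at the biases.

**Lemma 5.** *Let $v$ be a bias and let $u\in\mathbb R^n$. For $0\le t<1$, the equation $z_t=(1-t)u+tF(z_t)$ defines a continuous path with $z_0=u$, and*
$$\operatorname{res}(z_t)\le\min\{\operatorname{res}(u),\ 2(1-t)\|u-v\|_{\mathrm H}\}.$$

*Proof.* Existence and continuity follow from the contraction principle in the sup-norm. Put $w=F(z_t)-u$. Then $z_t-u=tw$ and $\operatorname{res}(z_t)=(1-t)\|w\|_{\mathrm H}$. Nonexpansiveness gives $\|w\|_{\mathrm H}\le t\|w\|_{\mathrm H}+\operatorname{res}(u)$, which is the first bound.

It also gives $\|z_t-v\|_{\mathrm H}\le(1-t)\|u-v\|_{\mathrm H}+t\|z_t-v\|_{\mathrm H}$. Thus $\|F(z_t)-v\|_{\mathrm H}\le\|z_t-v\|_{\mathrm H}\le\|u-v\|_{\mathrm H}$, and $\|w\|_{\mathrm H}\le2\|u-v\|_{\mathrm H}$. ∎

*Anchored value iteration* is the recursion
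$$x^0=0,\qquad x^N=\frac N{N+2}F(x^{N-1}).\tag{4}$$

**Lemma 6** (after [SS17]). *If $v$ is a bias, then $\operatorname{res}(x^N)\le8\|v\|_{\mathrm H}/(N+3)$.*

*Proof.* Let $V=\|v\|_{\mathrm H}$. By induction $\|x^N-v\|_{\mathrm H}\le V$, and so $\|F(x^N)\|_{\mathrm H}\le2V$. The numbers $\Delta_N=\|x^{N+1}-x^N\|_{\mathrm H}$ satisfy $\Delta_0\le2V/3$ and
$$\Delta_N\le\frac N{N+2}\Delta_{N-1}+\frac{4V}{(N+2)(N+3)}.$$
Since $N(N+3)\le(N+1)(N+2)$, induction gives $\Delta_N\le4V/(N+3)$. Finally, $\|F(x^N)-x^{N+1}\|_{\mathrm H}\le4V/(N+3)$. ∎

## 4. Metric properties of bias vectors

### 4.1. Condition numbers vs bias vectors

From now on, we set
$$N^*=2\lfloor n^2/4\rfloor WD\le\tfrac12n^2WD.$$
At a vertex of a suitable polyhedron, the value and the bias are fractions with the same determinant as denominator. A small nonzero value forces this determinant to be large, whereas a long bias forces it to be small.

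**Lemma 7.** *Let $(u,\lambda)$ be a vertex of a polyhedron defined by $u\ge0$ and some constraints of the forms $g_e(u)\ge\lambda$ and $g_e(u)\le\lambda$. Then there is an integer $\delta$ such that*
$$1\le\delta\le nD,\qquad \delta\lambda\in\mathbb Z,\qquad \delta\|u\|_{\mathrm H}\le N^*.$$

*Proof.* Let $J=\{j:u_j>0\}$. We have $J\ne[n]$, since otherwise a small constant of either sign could be added to $u$. Thus $\|u\|_{\mathrm H}=\mathbf t(u)$.

As $(u,\lambda)$ is a vertex, some $|J|+1\le n$ tight constraints form a nonsingular system $\lambda\mathbf 1-Yu_J=r$. Here $\mathbf 1$ is the column of ones, $r$ is a column of payments, and $Y$ is as in Lemma 2. Put $\delta=D|\det(Y\,|\,\mathbf 1)|$. By that lemma, $\delta$ is a positive integer, and expansion along the last column gives $\delta\le nD$.

By Cramer's rule, $\delta\lambda=\pm D\det(Y\,|\,r)$ is an integer. For $j\in J$, Cramer's rule and Laplace expansion along the last two columns give
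$$\delta u_j=D\,|\det(Y_{-j}\,|\,\mathbf 1\,|\,r)|\le D\sum_{\{e,e'\}}|r_e-r_{e'}|,$$
where the sum is over unordered pairs of rows. This sum is convex in $r$, so it is largest when every payment is $\pm W$. It is therefore at most $2W\lfloor n^2/4\rfloor$. ∎

**Theorem 8.** *The numbers $\underline{\mathrm{cw}}$ and $\overline{\mathrm{cw}}$ are rational, with denominators $\underline q,\overline q\le nD$ in lowest terms. There are vectors $u,u'$ such that*
$$F(u)\ge\underline{\mathrm{cw}}+u,\quad \|u\|_{\mathrm H}\le N^*/\underline q,\qquad F(u')\le\overline{\mathrm{cw}}+u',\quad \|u'\|_{\mathrm H}\le N^*/\overline q.$$
*If $F$ has a bias and $\rho(F)$ has denominator $q$, then $R(F)\le N^*/q$. In particular, if $\rho(F)\ne0$, then*
$$R(F)\operatorname{cond}(F)\le N^*.$$

*Proof.* Let $(\sigma,\tau)$ be greedy at the vector $z$ of Theorem 3, which we translate so that $z\ge0$. The polyhedron
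$$\{(u,\lambda):u\ge0,\ g_e(u)\ge\lambda\text{ for all }e\in E_\tau\}$$
contains $(z,\underline{\mathrm{cw}})$ and no line. By (3) and Lemma 4, its points satisfy $F(u)\ge\lambda+u$ and $\lambda\le\underline{\mathrm{cw}}$. Hence it has a vertex with $\lambda=\underline{\mathrm{cw}}$. Apply Lemma 7, and note that $\underline q$ divides $\delta$.

For $u'$, minimize $\lambda$ under the constraints $g_e(u)\le\lambda$, $e\in E^\sigma$. If a bias exists, impose both families of constraints. The resulting polyhedron contains $(z,\rho(F))$, and each of its vertices gives a bias. The last claim follows from $|\rho(F)|\ge1/q$. ∎

### 4.2. Bias vectors vs the residual gap

For a pair $\pi$, the *cell* $C_\pi$ is the polyhedron of vectors at which $\pi$ is greedy. A nonempty cell is *good* if it contains a bias, and *bad* otherwise. The *residual gap* is
$$\gamma(F)=\inf\{\operatorname{res}(u):u\text{ belongs to a bad cell}\},$$
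with $\inf\emptyset=+\infty$. Thus, if $\operatorname{res}(u)<\gamma(F)$, every pair that is greedy at $u$ is optimal.

Consider the polyhedron
$$\Pi_\pi=\{(u,\lambda,\varepsilon):u\in C_\pi,\ u\ge0,\ \lambda\le g_{\pi(j)}(u)\le\lambda+\varepsilon\text{ for all }j\}.$$
It contains no line. The minimum of $\varepsilon$ on $\Pi_\pi$ is the minimum of the residual on $C_\pi$. Hence $\gamma(F)$ is positive, and it is attained when finite.

**Lemma 9.**

1. *Every vertex of $\Pi_\pi$ with $\varepsilon>0$ satisfies $\mathbf t(u)\le\frac13(n^3-n)WD\,\varepsilon$.*
2. *If two adjacent vertices of $\Pi_\pi$ have $\varepsilon\ne\varepsilon'$, then $\|u-u'\|_\infty\le\frac14n^2D\,|\varepsilon-\varepsilon'|$.*

*Proof.* Apart from the equations $u_j=0$, each tight constraint has the form
$$yu+c=\alpha\lambda+\beta\varepsilon,\tag{5}$$
with $y$ admissible and $c$ an integer. Either $(\alpha,\beta)\in\{(1,0),(1,1)\}$ and $|c|\le W$, or the constraint comes from (2), in which case $(\alpha,\beta)=(0,0)$ and $|c|\le2W$. For a system of such equations, we use $\alpha,\beta,c$ to denote the corresponding columns.

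At a vertex, the support $J$ of $u$ differs from $[n]$, as in Lemma 7. Some $|J|+2\le n+1$ equations (5) determine $(u_J,\lambda,\varepsilon)$. If $\varepsilon>0$, Cramer's rule gives
$$\frac{u_j}{\varepsilon}=\frac{|\det(Y_{-j}\,|\,\alpha\,|\,\beta\,|\,c)|}{|\det(Y\,|\,\alpha\,|\,c)|}\qquad(j\in J).$$
The denominator is nonzero, so it is at least $1/D$ by Lemma 2.

Each $3\times3$ minor of $(\alpha\,|\,\beta\,|\,c)$ has absolute value at most $2W$. Indeed, either one of its rows begins with $(0,0)$, or two rows have the same $(\alpha,\beta)$ and we subtract one from the other. In both cases we get a row $(0,0,c')$ with $|c'|\le2W$, and the cofactor of $c'$ is $0$ or $\pm1$. Laplace expansion and Lemma 2 therefore bound the numerator by $2W\binom{n+1}3$. This proves the first claim.

For the second, let $J$ be the support of $u+u'$. Take the constraints that are tight on the whole edge and drop their constant terms. The solution space of this homogeneous system is the line spanned by the direction of the edge. If $J=[n]$, then $(\mathbf 1,0,0)$ is a solution, contrary to $\varepsilon\ne\varepsilon'$.

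Thus $|J|+1\le n$ equations determine this line in the coordinates $(u_J,\lambda,\varepsilon)$. Their matrix $(Y\,|\,\alpha)$ is nonsingular, again because $\varepsilon\ne\varepsilon'$. Hence
$$\frac{|u_j-u'_j|}{|\varepsilon-\varepsilon'|}=\frac{|\det(Y_{-j}\,|\,\alpha\,|\,\beta)|}{|\det(Y\,|\,\alpha)|}\qquad(j\in J).$$
The denominator is at least $1/D$. A nonzero $2\times2$ minor of $(\alpha\,|\,\beta)$ equals $\pm1$ and uses one row $(1,0)$ and one row $(1,1)$. There are at most $n^2/4$ such pairs, which bounds the numerator. ∎

**Theorem 10.** *If $F$ has a bias, then it has a bias $v$ with*
$$\|v\|_{\mathrm H}<\tfrac12n^3WD\,\gamma(F).$$

*Proof.* We may assume that $\gamma=\gamma(F)$ is finite. Take a point of a bad cell with residual $\gamma$, and follow the path of Lemma 5 from it. The residual stays at most $\gamma$ and tends to zero, so the path eventually leaves the union of the bad cells. This union and the union of the good cells are closed, and together they cover $\mathbb R^n$. By connectedness, some point $w$ of the path belongs both to a good cell $C_\pi$ and to a bad cell $C_{\pi'}$. Its residual equals $\gamma$.

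Write $\pi'=(\sigma',\tau')$. A point of $C_\pi$ belongs to $C_{\pi'}$ exactly when the first inequality of (2) is tight for all turns with $h=\tau'(i)$, and the second is tight for all turns with $i=\sigma'(j)$. Therefore
$$\Phi=\{(u,\lambda,\varepsilon)\in\Pi_\pi:u\in C_{\pi'}\}$$
is a face of $\Pi_\pi$. We have $\varepsilon\ge\gamma$ on $\Phi$, and a nonnegative translate of $w$ gives equality. Hence $\Pi_\pi$ has a vertex with $\varepsilon=\gamma$.

Since $C_\pi$ is good, a path of edges with strictly decreasing $\varepsilon$ leads from this vertex to a vertex $(v,\rho,0)$. The vector $v$ is a nonnegative bias. By the two parts of Lemma 9,
$$\|v\|_{\mathrm H}\le\mathbf t(v)\le\left(\tfrac13(n^3-n)W+\tfrac14n^2\right)D\gamma<\tfrac12n^3WD\gamma.\qquad∎$$

## 5. Bounding the complexity of value iteration by the index

The procedures below need only an upper bound on $D$, such as the one of Lemma 1.

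### 5.1. Deciding the winner

Let $N_{\mathrm{vi}}$ be the number of iterations of the procedure in Figure 1.

```
procedure ValueIteration(F)
    u := 0
    repeat u := F(u) until t(u) ≤ 0 or b(u) ≥ 0
    if t(u) ≤ 0 then return "Min wins" else return "Max wins"
```
*Figure 1. Value iteration, with the stopping rule of [AGKS25].*

**Theorem 11.** *For every game and every $N>N^*$,*
$$\underline{\mathrm{cw}}>0\iff\mathbf b(F^N(0))>0,\qquad \overline{\mathrm{cw}}<0\iff\mathbf t(F^N(0))<0.$$
*If $n\ge2$ and either $\underline{\mathrm{cw}}>0$ or $\overline{\mathrm{cw}}<0$, the procedure of Figure 1 returns the winner, and*
$$N_{\mathrm{vi}}\le N^*\le\tfrac12n^2WM^{\min\{k,n-1\}}.$$

*Proof.* If $\underline{\mathrm{cw}}>0$, then $\underline{\mathrm{cw}}\ge1/\underline q$. For $N\ge N^*$, Theorem 8 and Lemma 4 give
$$\mathbf b(F^N(0))\ge\frac{N-N^*}{\underline q}\ge\frac{N-N^*}{nD}.\tag{6}$$
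Also $\mathbf t(F^N(0))\ge N\overline{\mathrm{cw}}>0$ for all $N\ge1$. So the procedure stops by step $N^*$ and reports that Max wins. If $\underline{\mathrm{cw}}\le0$, Lemma 4 gives $\mathbf b(F^N(0))\le0$ for all $N$. The claims about $\overline{\mathrm{cw}}$ follow in the same way from the vector $u'$ of Theorem 8. ∎

The two feasibility problems attached to a nonarchimedean semidefinite program in [AGKS18] ask whether $\overline{\mathrm{cw}}\ge0$ and whether $\underline{\mathrm{cw}}>0$. One run of $N^*+1$ iterations answers both, even when the condition number is infinite. By Lemma 1, its length is pseudopolynomial whenever the random rows have bounded rank, however many of them there are.

**Corollary 12.** *Suppose that each evaluation of $F$ has sup-norm error at most $\eta=1/(4nD)$, and let $\tilde u^N$ be the computed iterate. For $N>2N^*$,*
$$\underline{\mathrm{cw}}>0\iff\mathbf b(\tilde u^N)>N\eta,\qquad \overline{\mathrm{cw}}<0\iff\mathbf t(\tilde u^N)<-N\eta.$$

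*Proof.* Nonexpansiveness gives $\|\tilde u^N-F^N(0)\|_\infty\le N\eta$. If $\underline{\mathrm{cw}}>0$, then $\mathbf b(F^N(0))>2N\eta$ by (6). Otherwise $\mathbf b(F^N(0))\le0$. The second equivalence is symmetric. ∎

Thus the iterates can be stored with $O(\log(nWD))$ bits per coordinate.

### 5.2. Computing optimal strategies

**Theorem 13.** *Suppose that $F$ has a bias, and let $N\ge4n^3WD$. Every pair that is greedy at the anchored iterate $x^N$ is greedy at some bias. In particular, it is optimal from every initial state.*

*Proof.* Lemma 6, applied to the bias of Theorem 10, gives $\operatorname{res}(x^N)<\gamma(F)$. ∎

**Remark 14.** The value of the game with discount factor $t$ solves $v_t=F(tv_t)$. The vector $tv_t$ is the point $z_t$ of Lemma 5 for $u=0$. Hence, if $F$ has a bias and $0<1-t\le1/(n^3WD)$, every pair that is greedy in the discounted optimality equation is also optimal for the mean payoff.

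### 5.3. Games without a bias vector

A nonempty set $S\subseteq[n]$ is a *dominion* if, after every move of Min from $S$, Max can choose a row of $P$ supported in $S$. Restricting him to these rows gives a game on $S$, whose operator $F_S$ satisfies $F_S(u_S)\le F(u)_S$. A union of dominions is a dominion. The largest one inside a given set is found by repeatedly deleting states that violate the condition.

For any $S\subseteq[n]$, let $D_S$ be the order of the subgroup of $\Lambda/\mathbb Z^n$ generated by the rows supported in $S$. Disjoint sets $S,S'$ give subgroups with trivial intersection, so $D_SD_{S'}\le D$.

Let $T=\{j:\chi_j=\overline{\mathrm{cw}}\}$ be the set of states of maximal value.

**Lemma 15.** *The set $T$ is a dominion, and $F_T$ has constant value $\overline{\mathrm{cw}}$. If $\chi$ is not constant and $N\ge n^3WD$, then no state of $T$ attains the minimum of $F^N(0)$.*

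*Proof.* Theorem 3 gives, for all $t\ge0$,
$$\chi_j=\min_i\max_h\bigl(g_{(j,i,h)}(z)+t\,d_{(j,i,h)}\chi\bigr).\tag{7}$$
For a turn $e$ from $T$, we have $d_e\chi\le0$, with equality exactly when its row is supported in $T$. Letting $t\to\infty$ in (7) shows that $T$ is a dominion and that $F_T(z_T)=\overline{\mathrm{cw}}+z_T$.

Suppose that $\chi$ is not constant, so that $U=\{j:\chi_j=\underline{\mathrm{cw}}\}$ is disjoint from $T$. For each $j\in U$, some turn $e$ realizes (7) for infinitely many $t$. Then $d_e\chi=0$ and $g_e(z)=\underline{\mathrm{cw}}$, and the row of $e$ is supported in $U$. These turns form a game on $U$ with no choices and with value $\underline{\mathrm{cw}}$. By Theorem 8, $\underline{\mathrm{cw}}=p/q$ with $1\le q\le|U|D_U$.

Replace each payment $r_e$ of the game on $T$ by $qr_e-p$. The new game has positive value, and its payments are integers bounded by $2qW$. Its value in horizon $N$ is $qF_T^N(0)-Np$. Theorem 11 applies to it, because
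$$\tfrac12|T|^2\cdot2qW\cdot D_T\le|T|^2|U|WD<N.$$
Hence, for $j\in T$,
$$F^N(0)_j\ge F_T^N(0)_j>N\underline{\mathrm{cw}}\ge\mathbf b(F^N(0)).\qquad∎$$

**Theorem 16.** *For every game, $T$ and $\overline{\mathrm{cw}}$ can be computed with at most $5n^4WD$ steps of plain or anchored value iteration on subgames, and at most $n$ linear programs.*

*Proof.* We maintain a dominion $S\supseteq T$, initially $[n]$. The value of $F_S$ is at most $\chi_S$, and on $T$ it is at least the value of $F_T$. Thus $T$ is also the set of states of maximal value of $F_S$, and this value is $\overline{\mathrm{cw}}$.

Run $4n^3WD$ anchored steps on $F_S$ and take a greedy pair. Test by linear programming whether its cell contains a bias. If it does, then $F_S$ has constant value, so $S=T$, and the bias gives $\overline{\mathrm{cw}}$.

Otherwise, by Theorem 13, the value of $F_S$ is not constant. Run $n^3WD$ plain steps and delete a state with minimal coordinate. By Lemma 15, this state is outside $T$. Replace $S$ by the largest dominion in the remaining set, and repeat. There are at most $n$ rounds. ∎

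The whole value vector obeys an estimate that extends the deterministic one of [ZP96].

**Proposition 17.** *For every game and every $N$, we have $\|F^N(0)-N\chi\|_\infty\le2(n-1)WD$.*

*Proof.* Choose a pair $(\sigma,\tau)$ that is greedy at $z+t\chi$ for arbitrarily large $t$. By (3), $g_e(z)+t\,d_e\chi\ge\chi_j$ for these $t$ and all $e=(j,i,h)\in E_\tau$. Hence $d_e\chi\ge0$ on $E_\tau$, and the polyhedron
$$\{u\ge0:g_e(u)\ge\chi_j\text{ for all }e=(j,i,h)\in E_\tau\}$$
is nonempty.

Let $u$ be a vertex. Its support $J$ differs from $[n]$, and $u_J$ solves a nonsingular system $Yu_J=c$ with $\|c\|_\infty\le2W$. Cramer's rule and Lemma 2 give $\mathbf t(u)\le2(n-1)WD$.

By (3), $F(u+t\chi)\ge u+(t+1)\chi$ for all $t\ge0$. Therefore $F^N(0)\ge F^N(u)-\mathbf t(u)\ge N\chi-\mathbf t(u)$. Using $E^\sigma$ and reversing the inequalities gives the upper bound. ∎

## 6. Tightness of the complexity bounds

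Throughout this section, $W\ge1$ and $M\ge2$. We describe games by the moves available at each state, adding a position with a single move wherever a player has no choice. A *coin* is a state with a single turn, which leads to one state with probability $1/M$ (success) and to another otherwise (failure). Each coin contributes one random row.

### 6.1. Lower bounds for deciding the winner

**Theorem 18.** *Let $n\ge2$ and $0\le k\le n-1$. Each of the following holds for some game with parameters $n,k,W,M$ and a positive constant value.*

1. *$N_{\mathrm{vi}}>\lfloor\nu^2/4\rfloor WM^k$, where $\nu=\min\{n,n-k+1\}$.*
2. *$N_{\mathrm{vi}}>\frac12(n-k-8)^2WM^k$, provided that $n\ge2k+8$.*

*Proof.* For a game with positive value, $\mathbf t(F^N(0))>0$ for all $N\ge1$. It therefore suffices to keep one coordinate negative.

*The corridor game.* States $1,\dots,c$ form a corridor, with payment $-W$. The last $k$ of them are coins, which advance on success and return to state 1 on failure. The other corridor states always advance. States $c+1,\dots,c+b$ form a cycle, with payment 1 at its last state and 0 elsewhere. The value is $1/b$ at every state.

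Put $a=c-\max\{k-1,0\}$, $p=M^{-k}$, and $\theta=a/p$. Each attempt to cross the corridor lasts at least $a$ turns and succeeds with probability $p$. The crossing time $X$ from state 1 is thus at least $a$ times a geometric variable of parameter $p$. Writing $N=a(m+f)$ with $m$ an integer and $0\le f<1$, we get, for $N\ge1$,
$$\mathbb E\min\{X,N\}\ge\theta\bigl(1-(1-p)^m(1-fp)\bigr)\ge\theta\bigl(1-\exp(-N/\theta)\bigr)>\frac{N\theta}{N+\theta}.\tag{8}$$
Consequently,
$$b\,F^N(0)_1\le N-(bW+1)\,\mathbb E\min\{X,N\}<N\,\frac{N-bW\theta}{N+\theta}.\tag{9}$$
So $F^N(0)_1<0$ for $1\le N\le abWM^k$. Taking $a=\lceil\nu/2\rceil$ and $b=\lfloor\nu/2\rfloor$ gives $n$ states and proves the first claim.

*The ring game.* Let $\ell=\lfloor(n-k-1)/2\rfloor$, so that $n\le4\ell$. Arrange the following states in cyclic order:

- $\mathsf u_0,\dots,\mathsf u_{\ell-1}$, with payment $W$;
- $k$ coins with payment 0, which advance on success and jump to $\mathsf d_\ell$ on failure;
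- one state with payment 1;
- $\mathsf d_\ell,\dots,\mathsf d_1$, with payment $-W$.

Set $\mathsf d_0=\mathsf u_0$. At $\mathsf u_i$, Min may instead pay 1 and move to $\mathsf d_i$. If one more state is needed to reach $n$, add a copy of $\mathsf d_\ell$ with no predecessor.

A full lap from $\mathsf u_0$ lasts between $2\ell+1$ and $n$ turns. Its total payment is 1 with probability $M^{-k}$, and 0 otherwise. A short lap, which uses a move from $\mathsf u_i$ to $\mathsf d_i$, has total payment 1 and may have any odd length up to $2\ell-1$. Every play returns to $\mathsf u_0$, so the value is constant and positive.

Start at $\mathsf d_\ell$. For $N\le\ell$, the total payment is $-NW$. For $N>\ell$, Min reaches $\mathsf u_0$ with total $-\ell W$. She then starts full laps as long as at least $n$ turns remain, which happens fewer than $N/(2\ell)$ times. At most $4\ell-1$ turns are left, and she fills them exactly with at most three short laps. Hence
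$$F^N(0)_{\mathsf d_\ell}<-\ell W+\frac N{2\ell M^k}+3.$$
This coordinate is negative for $N\le2\ell(\ell-3)WM^k$. The second claim follows from $2\ell\ge n-k-2$. ∎

The first claim, with $k=1$ and $M=D$, or with $k=0$ if $D=1$, gives $N_{\mathrm{vi}}>N^*/2$ for all $n\ge2$, $W$, and $D$. The second shows that the constant $\frac12$ in Theorem 11 cannot be lowered.

The two games lie at opposite ends of the tradeoff in Theorem 8. The corridor game has $\operatorname{cond}(F)=b\le n$ and $R(F)\ge M^k$, while the ring game has $\operatorname{cond}(F)\ge M^k$.

### 6.2. Lower bounds for strategies and for individual states

**Proposition 19.** *If $n-k\ge100$, there are a game with parameters $n,k,W,M$ and constant value, and an integer $N\ge(n-k)^3WM^k/500$, such that no pair greedy at $x^N$ is optimal.*

*Proof.* Take the corridor game with $b=\lfloor(n-k-1)/3\rfloor$ and $c=n-2b-1$, so that $a\ge b\ge32$. Add a cycle of length $b+1$, with payment 1 at one state and 0 elsewhere. At one of its states, Max may move to state 1 instead of the next state $j$, for the same payment. The value is $1/b$ everywhere, and staying on the new cycle is not optimal.

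Let $N=\lfloor b^2W\theta/16\rfloor\ge2\theta$. By (4), $x^N$ is the value of the game in horizon $N$ in which the payment at time $t=0,\dots,N-1$ has weight
$$\omega_t=\frac{(N-t)(N-t+1)}{(N+1)(N+2)}.$$
These weights decrease, lie in $[0,1]$, and are at least $1/4$ for $t<\theta$.

Subtract $1/b$ from every payment, which shifts $x^N$ by a constant. Sums of at most $N$ consecutive payments are now at most 1 on the old cycle, and at least $-1-N/b^2$ on the new one. Summation by parts gives the same bounds for the weighted sums. By (8),
$$x^N_1\le1-\tfrac W4\,\mathbb E\min\{X,\theta\}<1-\tfrac18W\theta\le-1-N/b^2\le x^N_j.$$
So every greedy strategy stays on the new cycle. The bound on $N$ follows from $\theta\ge bM^k$ and $b\ge0.32(n-k)$. ∎

**Example 20.** Theorem 11 concerns the smallest and largest coordinates. At a prescribed state, a horizon of order $WM^{2k}$ can be necessary.

Take $k\ge1$ successive coins with payment $-W$, followed by an absorbing state with payment 1. Every failure leads to a state $\mathsf w$. There, Min may wait with payment 0, or move to the first coin with payment $-W$. The value is 0 at $\mathsf w$ and $M^{-k}>0$ at the first coin.

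From $\mathsf w$, Min can wait until $M^k$ turns remain and never wait again. She then plays the corridor game with $a=2$ and $b=1$, and by (9) her expected total is at most $-WM^k/3$. For $N\ge M^k+k$, the value in horizon $N$ at the first coin is thus at most $NM^{-k}-WM^k/6$. It has the wrong sign as long as $N<WM^{2k}/6$.

## 7. Concluding remarks

The condition number and the seminorm of the bias are governed by the same determinant, in opposite directions. Estimating them together gives the optimal dependence of value iteration on the random positions. In the games arising from nonarchimedean semidefinite programs, the coins are fair, so the exponential factor drops from $4^s$ to $2^s$, and from $8^s$ to $2^s$ when the value may vanish.

Two gaps remain. When $k$ is close to $n$, our upper and lower bounds in terms of $M^k$ differ by a polynomial factor in $n$, at most $n^2/2$ for deciding the winner. We also do not know whether the factor $n^4$ in Theorem 16 can be reduced to $n^3$.
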